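\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{SIA Probability Thresholds for Stationary Products of Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how likely the finite products of a stationary sequence of $n\times n$ stochastic matrices must be to be indecomposable and aperiodic (SIA) before the infinite product is forced to converge to a rank-one matrix. For stationary ergodic sequences, with the probability averaged over all product lengths, we show that the threshold is exactly $1-1/w_n$, where $w_n=\max_\ell\binom n\ell(2^{\ell-1}-1)$. A single length does not suffice in general, even if the probability is one. It does suffice when the matrices are driven by a finite irreducible Markov chain that satisfies a return condition at that length. This covers reversible chains at even lengths, and functions of finite-valued i.i.d.\ noise whose memory does not exceed the length. When the constant in the return condition is one, the threshold is $1-3^{-(1/12+o(1))n^2}$. The proof also shows that the full transformation monoid on $n$ points has $3^{(1/12+o(1))n^2}$ maximal non-synchronizing submonoids.
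\end{abstract}

\section{Introduction}

Many distributed algorithms converge because a backward product $W(k)\cdots W(1)$ of stochastic matrices tends to a matrix with identical rows. A classical way to establish this is to examine the products over finite time windows. Wolfowitz \cite{Wolfowitz} proved that all infinite products from a finite set converge in this sense if all finite products are SIA. Paz \cite{Paz} reduced the test to products of length about $3^n/2$. Chevalier, Hendrickx and Jungers \cite{CHJ} found the optimal length up to which the SIA property has to be checked, namely
\begin{equation}\label{eq:w}
w_n=\max_{2\le \ell\le n}\binom n\ell\big(2^{\ell-1}-1\big)\sim\frac{3^{n+1}}{4\sqrt{\pi n}} .
\end{equation}
These criteria require \emph{every} tested product to be SIA.

Much less is needed for some random sequences. If the matrices are independent and identically distributed (i.i.d.), it is enough that one window product is SIA with positive probability; see, e.g., \cite{CGHJ}. The same is true for stationary ergodic sequences with positive diagonals, the setting of \cite{TJ}. Other dependent sequences are treated in \cite{Cogburn,TN}. In their work on finite-step stochastic Lyapunov functions, Qin, Cao and Anderson \cite[Th.~4 and Cor.~5]{QCA} state that a positive SIA probability is enough for every stationary sequence whose positive entries are bounded away from zero, with zero diagonal entries allowed. Example~1 below shows that this statement fails for $n=3$. It does, however, suggest a question that we have not seen posed: \emph{how large must the SIA probability be to force convergence?}

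We first answer this question for long windows. For a stationary ergodic sequence, convergence follows if the SIA probability, averaged over the window lengths, exceeds $1-1/w_n$. Neither a finite set of matrices nor a lower bound on the entries is assumed. For every $n\ge2$ there is a non-convergent sequence whose SIA probability equals $1-1/w_n$ at every length, so the threshold is exact. This is a density version of the theorems of \cite{Wolfowitz,CHJ}. We use the partially ordered set of \cite{CHJ} and adapt their extremal matrices. Their upper bound is obtained by cutting and rejoining words, which a given stationary sequence does not permit. We use instead an inequality of the type proved for the Boolean lattice by Alon, Gilboa and Gueron \cite{AGG}. A related theorem of Morris \cite{Morris} recovers the exponential growth rate of an ergodic product from the spectral radii of its windows. That scale is too coarse here, since it does not distinguish an eigenvalue $1$ from an eigenvalue $1/2$.

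We then return to a single window length, as in \cite{QCA}. We consider sequences driven by a finite irreducible Markov chain that satisfies a return condition at that length. A threshold depending only on $n$ and on the constant in this condition exists, but it is much closer to one. When the constant is one, its distance from one is $3^{-n^2/12+O(n^{3/2}\log n)}$. The main step is to count the families of common transversals of sets of partitions. These families turn out to be in bijection with the maximal non-synchronizing transformation monoids. Cameron \cite{Cameron} described those monoids by graphs and remarked that counting the graphs seems difficult. We determine the logarithm of the number of monoids asymptotically.

Section~II contains the definitions and the counterexample. Long windows are treated in Section~III, and a single window in Section~IV. Section~V concludes the paper.

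\textit{Notation}: We fix $n\ge2$ and write $\bN=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$. For a stochastic matrix $A$ and $S\subseteq\bN$, let $\cN(A,S)=\{j:A_{ij}>0\text{ for some }i\in S\}$, so that $\cN(AB,S)=\cN(B,\cN(A,S))$. The rank of a map $f:\bN\to\bN$ is the size of its image.

\section{Window Products of Stationary Sequences}

Let $\{W(k)\}$ be a stationary sequence of $n\times n$ stochastic matrices, extended as usual to all $k\in\Z$. Its \emph{window products} are
\[
W(t+h,t)=W(t+h)\cdots W(t+1),\qquad h\ge1,
\]
and we put $W(t,t)=I$. We say that \emph{agreement} is reached if $W(k,0)$ converges to a matrix with identical rows as $k\to\infty$.

We recall some standard facts \cite[Chs.~3 and 4]{Seneta}. The coefficient of ergodicity
\[
\tau(A)=\tfrac12\max_{i,j}\sum\nolimits_s|A_{is}-A_{js}|
\]
of a stochastic matrix lies in $[0,1]$ and satisfies $\tau(AB)\le\tau(A)\tau(B)$. One has $\tau(A)<1$ exactly when $A$ is \emph{scrambling}, that is, when it has no pair of orthogonal rows. The matrix $A$ is \emph{SIA} if its powers converge to a matrix with identical rows, or equivalently if some power is scrambling. Both properties depend only on the zero pattern. The quantity studied in this paper is
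\[
q_h=\Pr\big[W(h,0)\text{ is SIA}\big].
\]

Let $\mathcal D$ be the event that no window product is scrambling. This event is shift invariant. The next lemma is standard, and its proof is essentially that of \cite[App.~A]{QCA}.

\begin{lemma}\label{lem:D}
Agreement fails on $\mathcal D$. Outside $\mathcal D$, it is almost surely reached exponentially fast. If the sequence is ergodic, the rate can be taken to be deterministic.
\end{lemma}

\begin{proof}
On $\mathcal D$ we have $\tau(W(k,0))=1$ for all $k$. The complement of $\mathcal D$ is the union, over positive integers $h$ and $m$, of the invariant events
\[
\{\tau(W(t+h,t))\le1-1/m\text{ for some }t\in\Z\}.
\]
By Birkhoff's theorem, almost surely on such an event the times $t\ge0$ satisfying the inequality have positive density. This density is constant in the ergodic case. The interval $[0,k]$ therefore contains linearly many disjoint windows of this kind, and $\tau(W(k,0))$ decays exponentially. For $l\ge k$, the rows of $W(l,0)$ are convex combinations of those of $W(k,0)$. Hence all rows converge to a common limit at the same rate.
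\end{proof}

Thus an ergodic sequence reaches agreement if some window is scrambling with positive probability. One cannot replace ``scrambling'' by ``SIA'' here.

\textit{Example 1.} Three agents on a directed cycle update one at a time, agent $i$ copying the state of agent $i-1$ modulo $3$. They do so in the order $3,2,1,3,2,1,\dots$, with a uniformly random first agent. The updating matrices form a stationary ergodic sequence with entries $0$ and $1$. A round that begins with agent $3$ acts as
\[
(a,b,c)\mapsto(a,b,b)\mapsto(a,a,b)\mapsto(b,a,b).
\]
The first two steps give the map $(a,b,c)\mapsto(a,a,b)$, whose square has rank one. By rotational symmetry every window of length two is SIA, so $q_2=1$. However, each round exchanges the first two states, and agreement is never reached. \hfill$\Box$

This sequence satisfies \cite[Assumption~2]{QCA}. The proof of \cite[Th.~4]{QCA} infers from stationarity that a zero pattern can occur in several consecutive windows, and this is the step that fails. Another non-convergent schedule on the same cycle appears in \cite[Ex.~7]{CXCL}.

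\section{The Threshold for Long Windows}

In Example~1, some longer windows fail to be SIA. Our first main result determines how frequent such windows must be. Let
\[
\bar q=\limsup_{H\to\infty}\frac1H\sum_{h=1}^Hq_h .
\]

\begin{theorem}\label{thm:long}
Let $w_n$ be given by \eqref{eq:w}.

\emph{i)} Every stationary sequence of $n\times n$ stochastic matrices satisfies
\[
\Pr[\text{agreement fails}]\le w_n(1-\bar q).
\]

\emph{ii)} If the sequence is also ergodic and $\bar q>1-1/w_n$, then agreement is almost surely reached exponentially fast, and $q_h\to1$.

\emph{iii)} There is a stationary ergodic sequence that never reaches agreement and has $q_h=1-1/w_n$ for all $h\ge1$. In it, $W(k)$ is a function of two consecutive terms of a finite-valued i.i.d.\ sequence.
\end{theorem}

For $n=2,3,4,5$ the thresholds are $0$, $2/3$, $11/12$ and $34/35$. Note that $\bar q$ never lies strictly between $1-1/w_n$ and $1$ for an ergodic sequence.

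\subsection{Convergence Results}

The obstruction to agreement is described by pairs of disjoint sets, ordered as in \cite{CHJ}.

\begin{definition}
A \emph{split} is an unordered pair $x=\{S,T\}$ of disjoint nonempty subsets of $\bN$. Its \emph{size} is $|x|=|S|+|T|$. We write $x\preceq x'$ if the parts of $x'$ can be labeled $S',T'$ so that $S\subseteq S'$ and $T\subseteq T'$.
\end{definition}

There are $n_\ell=\binom n\ell(2^{\ell-1}-1)$ splits of size $\ell$, so $w_n=\max_\ell n_\ell$. The proof of Theorem~\ref{thm:long} uses two propositions. The first attaches a stationary sequence of splits to a sequence that fails to agree.

\begin{proposition}\label{prop:lift}
Suppose $\Pr[\mathcal D]=1$. There is a stationary sequence $(W'(t),S_t,T_t)_{t\in\Z}$ such that the zero patterns of $\{W'(t)\}$ have the same joint law as those of $\{W(t)\}$, each $\{S_t,T_t\}$ is a split, and almost surely, for all $t$,
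\begin{equation}\label{eq:carry}
\cN(W'(t),S_t)\subseteq S_{t-1},\quad \cN(W'(t),T_t)\subseteq T_{t-1}.
\end{equation}
\end{proposition}

\begin{proof}
Replace each row of each $W(t)$ by the uniform distribution on its support. This preserves the zero patterns and leaves finitely many possible matrices.

For $m\ge1$, let $(i,j)$ be the lexicographically first pair of orthogonal rows of $W(m,0)$. For $0\le t\le m$, put
\[
S^m_t=\cN(W(m,t),\{i\}),\quad T^m_t=\cN(W(m,t),\{j\}).
\]
These sets are nonempty. They are disjoint, since otherwise rows $i$ and $j$ of $W(m,t)W(t,0)$ would not be orthogonal. They satisfy \eqref{eq:carry}, with $W$ in place of $W'$, for $1\le t\le m$. For $t\notin[0,m]$, put $(S^m_t,T^m_t)=(\{1\},\{2\})$.

Let $s$ be uniform on $\{1,\dots,m\}$ and independent of the matrices. Let $\nu_m$ be the law of
\[
\big(W(t+s),S^m_{t+s},T^m_{t+s}\big)_{t\in\Z}.
\]
Under $\nu_m$, the matrices have their original law and \eqref{eq:carry} holds at $t=0$. Moreover, $\nu_m$ differs from its shift by at most $2/m$ in total variation. The alphabet is finite, so a subsequence of $\{\nu_m\}$ converges weakly. The limit is stationary, has the required marginal, and satisfies \eqref{eq:carry} at $t=0$, hence at every $t$.
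\end{proof}

The second proposition says that two independent splits with the same law are often nested. Its second-moment argument comes from \cite[Th.~1.1]{AGG}, where uniformly random maximal chains of subsets are used. Splits of a given size are not all equivalent under permutations, so we must first construct a suitable random chain.

\begin{proposition}\label{prop:sperner}
Every probability distribution $\mu$ on splits satisfies
\[
\sum_{x\preceq x'}\mu(x)\mu(x')\ge\frac1{w_n}.
\]
\end{proposition}

\begin{proof}
For $2\le\ell\le n$, define a distribution on the integers by
\[
\beta_\ell(a)=\binom\ell a\Big/(2^\ell-2),\qquad 1\le a\le\ell-1.
\]
The ratio $\beta_\ell(a)/\beta_{\ell+1}(a)$ is proportional to $\ell+1-a$ for $1\le a<\ell$, and it vanishes at $a=\ell$. As this ratio decreases, $\beta_{\ell+1}$ stochastically dominates $\beta_\ell$. Each $\beta_\ell$ is symmetric about $\ell/2$, so by reflection $\beta_{\ell+1}$ is dominated by $\beta_\ell$ shifted up by one. Applying all the quantile functions to one uniform random variable gives variables $a_\ell$ with laws $\beta_\ell$ such that
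\[
a_2=1,\qquad a_{\ell+1}-a_\ell\in\{0,1\}.
\]

Start from the ordered pair $(\{1\},\{2\})$. For $\ell=2,\dots,n-1$, add the point $\ell+1$ to the first set if $a_{\ell+1}>a_\ell$, and to the second set otherwise. Then relabel $\bN$ by an independent uniformly random permutation. A given ordered pair with sizes $a$ and $\ell-a$ appears with probability
\[
\frac{\beta_\ell(a)}{\binom n\ell\binom\ell a}=\frac1{2n_\ell}.
\]
Forgetting the order of the two sets, we obtain a chain $\mathcal C$ with one split of each size, and $\Pr[x\in\mathcal C]=1/n_{|x|}$ for every split $x$.

Let $x\prec x'$. Label the parts so that $S\subsetneq S'$ and $T\subseteq T'$. Exchanging a point of $S$ with a point of $S'\setminus S$ fixes $x'$ and sends $x$ to a different split of the same size. The law of $\mathcal C$ is invariant under this exchange, so
\begin{equation}\label{eq:half}
\Pr[x\in\mathcal C,\ x'\in\mathcal C]\le\frac1{2n_{|x'|}}.
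\end{equation}
The variable $R=\sum_{x\in\mathcal C}n_{|x|}\mu(x)$ has mean one. By \eqref{eq:half},
\begin{align*}
1\le\E R^2&\le\sum_xn_{|x|}\mu(x)^2+\sum_{x\prec x'}n_{|x|}\mu(x)\mu(x')\\
&\le w_n\sum_{x\preceq x'}\mu(x)\mu(x').\qedhere
\end{align*}
\end{proof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:long}, parts i) and ii)]
Suppose first that $\Pr[\mathcal D]=1$. Take the sequence of Proposition~\ref{prop:lift} and put $X_t=\{S_t,T_t\}$. By \eqref{eq:carry}, the matrix $B=W'(h,0)$ satisfies
\[
\cN(B,S_h)\subseteq S_0,\qquad\cN(B,T_h)\subseteq T_0 .
\]
If $X_0\preceq X_h$, then $\cN(B,\cdot)$ either maps each of $S_h$ and $T_h$ into itself, or maps each into the other. In both cases $\cN(B^m,S_h)$ and $\cN(B^m,T_h)$ are disjoint for all $m$, so $B$ is not SIA. Therefore
\begin{equation}\label{eq:nested}
1-q_h\ge\Pr[X_0\preceq X_h].
\end{equation}

Let $\mu$ be the conditional law of $X_0$ given the invariant $\sigma$-field of the extended sequence. By Birkhoff's theorem, each split $x'$ occurs in $X_1,X_2,\dots$ with frequency $\mu(x')$. Bounded convergence and Proposition~\ref{prop:sperner} give
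\begin{align}
\lim_{H\to\infty}\frac1H\sum_{h=1}^H\Pr[X_0\preceq X_h]&=\E\sum_{x'\succeq X_0}\mu(x')\nonumber\\
&=\E\sum_{x\preceq x'}\mu(x)\mu(x')\ge\frac1{w_n}.\label{eq:mean}
\end{align}
Hence $1-\bar q\ge1/w_n$.

In general, if $\Pr[\mathcal D]>0$, the sequence conditioned on the invariant event $\mathcal D$ is stationary. Applying the bound to it gives $1-\bar q\ge\Pr[\mathcal D]/w_n$. Together with Lemma~\ref{lem:D}, this proves i).

Under the hypotheses of ii), we get $\Pr[\mathcal D]<1$, and so $\Pr[\mathcal D]=0$ by ergodicity. Lemma~\ref{lem:D} gives exponential agreement. In particular, $W(h,0)$ is almost surely scrambling for all large $h$, and $q_h\to1$.
\end{IEEEproof}

\subsection{Sharpness of the Threshold}

The following matrices are a variant of those in \cite[Ths.~2 and 5]{CHJ}. Fix a labeling $(S_x,T_x)$ of each split $x$. Let $\phi_x$ and $\psi_x$ be the uniform probability vectors on $S_x$ and $T_x$. Let $u_x$ be the vector equal to $1$ on $S_x$, to $0$ on $T_x$, and to $1/2$ elsewhere. Define the stochastic matrix
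\[
A(x,x')=u_x\phi_{x'}^\top+(\mathbf 1-u_x)\psi_{x'}^\top .
\]

\begin{IEEEproof}[Proof of Theorem \ref{thm:long}, part iii)]
Since $\phi_{x'}^\top u_{x'}=1$ and $\psi_{x'}^\top u_{x'}=0$, we have
\begin{equation}\label{eq:telescope}
A(x,x')A(x',x'')=A(x,x'').
\end{equation}
Write $A=A(x,x')$, $d=\phi_{x'}-\psi_{x'}$ and $\lambda=d^\top u_x$. Then $A=\mathbf 1\psi_{x'}^\top+u_xd^\top$ and $d^\top A=\lambda d^\top$. Rows $i$ and $j$ of $A^m$ thus differ by $(u_x^i-u_x^j)\lambda^{m-1}d^\top$. It follows that $\tau(A)=1$, and that $\tau(A^m)=|\lambda|^{m-1}$ for $m\ge2$. So $A$ fails to be SIA exactly when $|\lambda|=1$. This happens exactly when $u_x$ equals $1$ on one part of $x'$ and $0$ on the other, that is, when $x'\preceq x$.

Choose $\ell$ with $n_\ell=w_n$. Let $\{X_k\}$ be i.i.d.\ and uniform on the splits of size $\ell$, and put $W(k)=A(X_k,X_{k-1})$. By \eqref{eq:telescope}, $W(h,0)=A(X_h,X_0)$, which is never scrambling. Distinct splits of the same size are incomparable, so
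\begin{equation}\label{eq:qh}
q_h=\Pr[X_0\ne X_h],
\end{equation}
and this equals $1-1/w_n$.
\end{IEEEproof}

\begin{remark}\label{rem:single}
Identity \eqref{eq:qh} holds for every stationary sequence of splits of a fixed size. For $n\ge3$, let $X_k$ be the Markov chain on three such splits that moves to each of the other two with probability $1/2$. It is irreducible, aperiodic and reversible, yet $q_1=1$ and agreement fails. One may also use the stationary $2$-dependent proper $3$-coloring of $\Z$ constructed by Holroyd and Liggett \cite{HL}. Hence $q_1=1$ does not imply agreement even for finitely dependent matrices.
\end{remark}

\subsection{Doubly Stochastic Matrices}

Averaging algorithms often use doubly stochastic matrices. The same method gives the exact threshold for this class.

\begin{corollary}
For $n\ge3$ and doubly stochastic matrices, all three parts of Theorem~\ref{thm:long} hold with $w_n$ replaced by $d_n=\binom n{\lfloor(n-1)/2\rfloor}$.
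\end{corollary}

\begin{proof}
Let $A$ be doubly stochastic. Comparing row and column sums gives $|\cN(A,S)|\ge|S|$. If equality holds, the rows outside $S$ vanish on $\cN(A,S)$. Thus \eqref{eq:carry} implies $|S_{t-1}|\ge|S_t|$, and stationarity forces equality almost surely. We may then replace $T_t$ by $\bN\setminus S_t$ in \eqref{eq:carry}.

Since $|S_0|$ is shift invariant, the law $\mu$ in \eqref{eq:mean} is concentrated on splits $\{S,\bN\setminus S\}$ with a single value $s$ of $|S|$. There are $\binom ns$ of these if $s\ne n/2$, and $\binom{n-1}{s-1}$ if $s=n/2$. Both numbers are at most $d_n$. Hence $\sum_x\mu(x)^2\ge1/d_n$, which gives i) and ii).

For iii), take $X_k$ uniform on these splits with $s=\lfloor(n-1)/2\rfloor$, and let $S_x$ be the smaller part. The matrices $A(x,x')$ are then doubly stochastic.
\end{proof}

\section{The Threshold for a Single Window}

By Remark~\ref{rem:single}, a criterion that uses only one length $h$ needs a hypothesis on the dependence at that length. We work with the following one.

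\begin{assumption}\label{ass:markov}
An integer $h\ge1$ and a number $\delta\in(0,1]$ are given such that:

\emph{a)} $W(k)=F(y_{k-1},y_k)$, where $\{y_k\}$ is a stationary irreducible Markov chain on a finite set $\Omega_0$, and each $F(z,z')$ is a stochastic matrix;

\emph{b)} every $E\subseteq\Omega_0$ satisfies the return condition
\[
\Pr[y_0\in E,\ y_h\in E]\ge\delta\Pr[y_0\in E]^2.
\]
\end{assumption}

Let $Q$ be the transition matrix and $\pi$ the stationary law. Condition b) holds if $Q^h(z,z')\ge\delta\pi(z')$ for all $z,z'$. It holds with $\delta=1$ if the chain is reversible and $h$ is even, because its left side is then the squared $L^2(\pi)$ norm of $Q^{h/2}\mathbf 1_E$. Assumption~\ref{ass:markov} also holds with $\delta=1$ if $W(k)$ is a fixed function of $\xi_{k-h},\dots,\xi_k$ for a finite-valued i.i.d.\ sequence $\{\xi_k\}$. In that case take $y_k=(\xi_{k-h+1},\dots,\xi_k)$.

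The role of splits is now played by the following objects.

\begin{definition}
A \emph{transversal} of a partition of $\bN$ is a set that meets every block in exactly one point. A nonempty family $\cK$ is a \emph{transversal family} if it consists of all the common transversals of some nonempty set $\cP$ of partitions of $\bN$ into $r\ge2$ blocks. We write $m_n$ for the number of transversal families on $\bN$, over all $r$.
\end{definition}

\begin{theorem}\label{thm:single}
\emph{i)} If Assumption~\ref{ass:markov} holds and $q_h>1-\delta/m_n$, then agreement is almost surely reached exponentially fast.

\emph{ii)} For every $n\ge6$ and $h\ge1$, there is a sequence of $0$--$1$ stochastic matrices that satisfies Assumption~\ref{ass:markov} with $\delta=1$, never reaches agreement, and has $q_h\ge1-3^{3-n^2/12}$. For $h=1$, its driving chain is i.i.d.
\end{theorem}

The bound in i) does not involve the number of states of the chain. The next theorem shows that, for $\delta=1$, parts i) and ii) match to leading order in the exponent.

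\begin{theorem}\label{thm:count}
For $n\ge6$,
\[
3^{\frac{n^2}{12}-3}\le m_n\le3^{\frac{(n+1)^2}{12}}(2n)^n(n+1)^{2+(n+1)\sqrt n}.
\]
In particular, $\log_3m_n=n^2/12+O(n^{3/2}\log n)$.
\end{theorem}

\subsection{Convergence Results}

A \emph{selection} of a stochastic matrix $A$ is a map $f:\bN\to\bN$ with $A_{i,f(i)}>0$ for all $i$. Passing to selections is a known reduction \cite{CHJreach,CGHJ}. The use of maps of minimum rank is also standard; see \cite[Th.~3.1]{Cameron}. We apply these ideas at each state of the chain.

Consider a path $z_0,\dots,z_l$ of positive probability, with $l\ge1$, and selections $f_k$ of $F(z_{k-1},z_k)$. Then $f_1\circ\cdots\circ f_l$ is a selection of the corresponding window product. Let $\cA(z',z)$ be the set of all maps obtained in this way from paths that start at $z'$ and end at $z$. These sets are nonempty by irreducibility, and
\begin{equation}\label{eq:compose}
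g\in\cA(z'',z'),\ f\in\cA(z',z)\ \Longrightarrow\ g\circ f\in\cA(z'',z).
\end{equation}

\begin{proposition}\label{prop:families}
Suppose that no set $\cA(z',z)$ contains a constant map. Then there are transversal families $\cK(z)$, $z\in\Omega_0$, such that every $f\in\cA(z',z)$ maps each member of $\cK(z)$ bijectively onto a member of $\cK(z')$.
\end{proposition}

\begin{proof}
Let $r\ge2$ be the least rank of a map in any of these sets, and call the maps of that rank \emph{minimal}. A composition as in \eqref{eq:compose} is minimal if either factor is. Composing a minimal map on both sides shows that every $\cA(z',z)$ contains one.

Let $\cP(z)$ be the set of partitions into fibers of the minimal maps in $\bigcup_{z'}\cA(z',z)$. Let $\cK(z)$ be the family of its common transversals. Equivalently, $\cK(z)$ consists of the $r$-element sets on which all these maps are injective.

Take a minimal $e\in\cA(z,z)$. For every minimal $g\in\cA(z',z)$, the map $g\circ e$ has rank $r$, so $g$ is injective on the image of $e$. This image therefore belongs to $\cK(z)$, and $\cK(z)$ is a transversal family.

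Finally, let $f\in\cA(z',z)$ and $K\in\cK(z)$. For every minimal $g\in\cA(z'',z')$, the map $g\circ f\in\cA(z'',z)$ is minimal, and so it is injective on $K$. Hence $f(K)$ has $r$ elements and every such $g$ is injective on it. This means that $f(K)\in\cK(z')$.
\end{proof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:single}, part i)]
The sequence is ergodic. If some $\cA(z',z)$ contains a constant map, then with positive probability a window product has a positive column. In that case $\Pr[\mathcal D]=0$, and Lemma~\ref{lem:D} gives the conclusion. We show that otherwise $q_h\le1-\delta/m_n$.

Take the families of Proposition~\ref{prop:families}. Call two distinct points \emph{linked at $z$} if they lie in a common member of $\cK(z)$. Such pairs exist at every $z$. Suppose that $i,j$ are linked at $y_k$, and that $W_{ii'}(k)>0$ and $W_{jj'}(k)>0$. Since $i\ne j$, some selection of $W(k)$ sends $i$ to $i'$ and $j$ to $j'$. Hence $i',j'$ are distinct and linked at $y_{k-1}$.

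By induction, the positive entries of $W(h,0)$ lead from pairs linked at $y_h$ only to pairs linked at $y_0$. If $\cK(y_0)=\cK(y_h)$, this can be iterated. The rows of a linked pair are then orthogonal in every power of $W(h,0)$, and $W(h,0)$ is not SIA.

Partition $\Omega_0$ into at most $m_n$ classes $E$ according to the value of $\cK(z)$. Condition b) and the Cauchy--Schwarz inequality give
\[
1-q_h\ge\sum_E\Pr[y_0,y_h\in E]\ge\delta\sum_E\pi(E)^2\ge\frac\delta{m_n},
\]
as required.
\end{IEEEproof}

\subsection{Sharpness of the Threshold}

We encode an array over $\{0,1,2\}$ by a family of sets. A difference between two arrays in a single entry will be enough to produce an SIA matrix.

\begin{IEEEproof}[Proof of Theorem \ref{thm:single}, part ii)]
Put $b=\lfloor n/6\rfloor$ and $a=n-3b$, so that
\[
ab=\frac{n^2}{12}-3\Big(\frac n6-b\Big)^2\ge\frac{n^2}{12}-3 .
\]
Divide $\bN$ into points $u_1,\dots,u_a$ and triples $V_j=\{v_{j,0},v_{j,1},v_{j,2}\}$, $1\le j\le b$. For an array $Y\in\{0,1,2\}^{a\times b}$, define
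\[
K_l(Y)=\{u_l\}\cup\{v_{j,Y_{lj}}:1\le j\le b\},\quad1\le l\le a.
\]

We construct a map $f_{Y',Y}$ for each pair of arrays. If $Y'=Y$, it is the identity. Otherwise, choose $(i,j)$ with $Y'_{ij}\ne Y_{ij}$ and put $c=Y'_{ij}$. Define
\begin{align*}
B_0&=\{v_{j,c}\}\cup\{u_l:Y_{lj}\ne c\},\\
B_b&=(V_j\setminus\{v_{j,c}\})\cup\{u_l:Y_{lj}=c\},
\end{align*}
and let $B_1,\dots,B_{b-1}$ be the triples other than $V_j$. These sets partition $\bN$. For every $l$, one of $u_l$ and $v_{j,Y_{lj}}$ lies in $B_0$ and the other lies in $B_b$. Hence every $K_l(Y)$ is a transversal of this partition.

The set $K_i(Y')$, in contrast, has two points $p_0=u_i$ and $p_1=v_{j,c}$ in $B_0$. Its other points can be written as $p_{s+1}\in B_s$ for $1\le s\le b-1$. Let $f=f_{Y',Y}$ take the value $p_s$ on $B_s$, for $0\le s\le b$. Then $f(p_0)=p_0$ and $f(p_{s+1})=p_s$ for $0\le s<b$, so $f^{b+1}$ is constant.

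Let $G(Y',Y)$ be the $0$--$1$ stochastic matrix whose only selection is $f_{Y',Y}$. We have established two facts:
\begin{enumerate}
\item $G(Y',Y)$ is SIA if and only if $Y'\ne Y$;
\item $f_{Y',Y}$ maps each set $K_l(Y)$ bijectively onto one of the sets $K_i(Y')$.
\end{enumerate}

Let $y_k=(Y_k,\theta_k)$, where the clock $\theta_k$ advances by one modulo $h$ at each step. The array $Y_k$ is drawn afresh and uniformly when $\theta_k=0$, and equals $Y_{k-1}$ otherwise. This chain is irreducible, and we start it from its uniform stationary law. For $h=1$ it is i.i.d. Given $\theta_0$, the states $y_0$ and $y_h$ are independent and have the same law. Jensen's inequality then gives condition b) with $\delta=1$.

Put $W(k)=G(Y_{k-1},Y_k)$. A window of length $h$ contains exactly one fresh draw, so $W(h,0)=G(Y_0,Y_h)$. The first fact gives $q_h=1-3^{-ab}$. By the second, the selection of $W(k,0)$ is injective on $K_1(Y_k)$, which has $b+1\ge2$ points. Thus $W(k,0)$ always has two orthogonal rows.
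\end{IEEEproof}

Consider the sequences in which $W(k)$ is a function of two consecutive finite-valued i.i.d.\ variables. Both thresholds are attained, exactly or to leading order, within this one class. Without agreement, $1-\bar q$ is at least $1/w_n$, whereas $1-q_1$ can be as small as $3^{3-n^2/12}$.

\subsection{Counting Transversal Families}

The idea is to divide $\bN$ into two parts, one meeting every transversal in few points and the other meeting every block in few points. Linear algebra then shows that few transversals need to be recorded in full.

\begin{IEEEproof}[Proof of Theorem \ref{thm:count}]
The lower bound follows by applying part i) of Theorem~\ref{thm:single} to the sequence in part ii).

For the upper bound, let $\cK$ be the family of common transversals of $\cP$. Let $\mathcal B$ be the set of all blocks of partitions in $\cP$. We identify sets with their indicator vectors. Then a set $K$ belongs to $\cK$ if and only if $\langle K,C\rangle=1$ for all $C\in\mathcal B$.

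We first divide $\bN$. Start with $V=\emptyset$. As long as some $K\in\cK$ has more than $\sqrt n$ points outside $V$, replace $V$ by $V\cup K$. This stops after at most $\sqrt n$ steps. Each step adds at most one point of any given block. With $U=\bN\setminus V$, we therefore have
\begin{equation}\label{eq:sparse}
|K\cap U|\le\sqrt n,\qquad|C\cap V|\le\sqrt n
\end{equation}
for all $K\in\cK$ and $C\in\mathcal B$.

Next, choose $K_0,\dots,K_a\in\cK$, with $a\le|U|$, such that the vectors $K_i\cap U$ affinely span all the vectors $K\cap U$, $K\in\cK$. Choose $C_1,\dots,C_b\in\mathcal B$, with $b\le|V|$, such that the vectors $C_j\cap V$ linearly span all the vectors $C\cap V$, $C\in\mathcal B$. We claim that a set $K$ belongs to $\cK$ if and only if there are real numbers $\alpha_0,\dots,\alpha_a$ with sum one such that $\zeta=K-\sum_i\alpha_iK_i$ satisfies
\begin{equation}\label{eq:decode}
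\zeta=0\text{ on }U,\qquad\langle\zeta,C_j\cap V\rangle=0\quad(1\le j\le b).
\end{equation}
Indeed, if $K\in\cK$, we can choose the $\alpha_i$ so that $\zeta$ vanishes on $U$. Then
\[
\langle\zeta,C_j\cap V\rangle=\langle\zeta,C_j\rangle=1-\sum\nolimits_i\alpha_i=0.
\]
Conversely, \eqref{eq:decode} gives $\langle\zeta,C\rangle=\langle\zeta,C\cap V\rangle=0$ for every $C\in\mathcal B$. Hence $\langle K,C\rangle=\sum_i\alpha_i=1$, and $K\in\cK$.

By the claim, $\cK$ is determined by $V$, the sets $K_i$ and the sets $C_j\cap V$. It remains to count these data. There are at most $2^n(n+1)^2$ choices of $V$, $a$ and $b$. We also record one partition $P\in\cP$, in at most $n^n$ ways. The sets $K_i\cap U$ and $C_j\cap V$ number at most $n+1$, and by \eqref{eq:sparse} each can be chosen in at most $(n+1)^{\sqrt n}$ ways.

Once these are fixed, $K_i\cap V$ consists of one point of $C\cap V$ for each block $C$ of $P$ that misses $K_i\cap U$. The number of possibilities is thus a product of the sizes of disjoint subsets of $V$. It is at most $3^{|V|/3}$, because $s\le3^{s/3}$ for every integer $s\ge0$. All the sets $K_i\cap V$ together can therefore be chosen in at most
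\[
3^{(|U|+1)|V|/3}\le3^{(n+1)^2/12}
\]
ways. Multiplying these bounds proves the theorem.
\end{IEEEproof}

\subsection{Connection to Transformation Monoids}

A monoid of maps $\bN\to\bN$ is \emph{synchronizing} if it contains a constant map. Cameron \cite[Ths.~5.1 and 5.2]{Cameron} gave a necessary condition and a sufficient condition, both in terms of graphs, for a monoid to be maximal among the non-synchronizing ones. Transversal families give an exact description, and hence a count.

\begin{corollary}
The assignment
\[
\cK\mapsto M(\cK)=\{f:f(K)\in\cK\text{ for all }K\in\cK\}
\]
is a bijection from the transversal families to the maximal non-synchronizing monoids on $\bN$. The number of these monoids is therefore $3^{n^2/12+O(n^{3/2}\log n)}$.
\end{corollary}

\begin{proof}
Each $M(\cK)$ is a non-synchronizing monoid. The proof of Proposition~\ref{prop:families} uses only \eqref{eq:compose} and the fact that the sets of maps are nonempty. Applied with a single state, it shows that every non-synchronizing monoid lies in some $M(\cK)$. It remains to prove that $M(\cK)\subseteq M(\cK')$ implies $\cK=\cK'$.

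Let the two families be defined by $\cP$ and $\cP'$, with $r$ and $r'$ blocks. Fix $P\in\cP$, $K\in\cK$ and $K'\in\cK'$. Every map with fiber partition $P$ and image $K$ belongs to $M(\cK)$, hence to $M(\cK')$. Such a map is injective on $K'$, so the points of $K'$ lie in different blocks of $P$, and $r'\le r$. Varying the map shows that every $r'$-element subset of $K$ belongs to $\cK'$.

Since $r'\ge2$, any two points of $K$ then lie in different blocks of each partition in $\cP'$. Hence $r=r'$. It follows that $K\in\cK'$ and that $K'$ is a transversal of $P$. As $P$, $K$ and $K'$ were arbitrary, $\cK=\cK'$.
\end{proof}

\section{Concluding Remarks}

We have determined how likely window products must be to be SIA in order to force agreement. For stationary ergodic sequences, the exact threshold for the average over all lengths is $1-1/w_n$. For a single length, under Assumption~\ref{ass:markov} with $\delta=1$, the threshold is $1-3^{-(1/12+o(1))n^2}$; the lower-order terms in this exponent remain open. Our extremal sequences change the network freely. It would be interesting to find the thresholds when all the matrices arise from asynchronous updates of one fixed network, as in Example~1 and \cite[Sec.~IV]{QCA}.

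\end{document}
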